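# The exact complexity of the cutting hyperplane method for Hölder variational inequalities on polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many iterations the interior proximal cutting hyperplane method of Anh and Kim needs, in the worst case, to reduce its residual to $\epsilon$. The mapping is assumed to be generalized monotone and Hölder continuous with exponent $\nu\in(0,1]$. For multivalued mappings the order is $\epsilon^{-2-2/\nu}$. For single-valued mappings on a fixed polyhedron it is at most $\epsilon^{-\kappa}$, where $\kappa=\frac2\nu+\frac{1-\nu}{1+\nu}$ if $\nu\le1/\sqrt2$ and $\kappa=\frac1\nu+3-2\nu$ if $\nu\ge1/\sqrt2$. This order is attained on a halfspace of $\mathbb R^5$. We also find the sharp exponent for bounds that are uniform in the right-hand side of the constraints. The results cover the projection method of Solodov and Svaiter on polyhedra.

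*Key words and phrases.* Multivalued variational inequalities, generalized monotone, cutting hyperplane method, Hölder continuity, iteration complexity.

## 1. Introduction

Consider a polyhedron with nonempty interior,
$$C:=\{x\in\mathbb R^n\mid l_i(x):=b_i-\langle a_i,x\rangle\ge0,\ i=1,\dots,p\},$$
where the $a_i\neq0$ are the rows of a matrix $A$. We allow $p=0$, that is, $C=\mathbb R^n$. Given $F:C\to2^{\mathbb R^n}$, the multivalued variational inequality (MVI) is the problem
$$\text{find } x^*\in C,\ w^*\in F(x^*)\ \text{ with }\ \langle w^*,x-x^*\rangle\ge0\quad\forall x\in C.$$
Its solution set is denoted by $S$.

Cutting hyperplane methods are designed for mappings that need not be Lipschitz. They compute a residual $r^k$, search along it for a halfspace $H_k$ that separates the iterate from a solution, and project (see Iusem and Svaiter [9]). Solodov and Svaiter [15] proposed projecting onto $C\cap H_k$. Anh and Kim [2] carried this scheme to multivalued mappings on polyhedra, computing $r^k$ with an interior proximal function of the type introduced in [3].

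In the basic estimate of these papers (see [2, Lemma 3.4]), the squared distance to a solution decreases by a multiple of $\eta_k^2\|r^k\|^4$, where $\eta_k$ is the accepted stepsize. For a $\nu$-Hölder mapping this gives $\|r^k\|\le\epsilon$ within $O(\epsilon^{-2-2/\nu})$ iterations. We know of no better bound for the method without further assumptions. Rates for this family under error bounds are studied in [8, 14].

Better bounds are known for other methods. Dang and Lan [5] obtained the order $\epsilon^{-2/\nu}$ for the extragradient method with single-valued generalized monotone mappings. Hölder mappings satisfying a strong form of generalized monotonicity are treated in [4], and ellipsoid methods, whose cost depends on the dimension, in [1, 13].

We ask whether the fourth power of the residual reflects the true behaviour of the method, and whether the answer depends on the two features of the setting of [2]: that $F$ is multivalued and that $C$ is a polyhedron. It depends on both. For generalized monotone $\nu$-Hölder mappings we prove bounds $O(\epsilon^{-\kappa})$ with the following exponents, none of which can be lowered.

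| Mapping | Feasible set | Exponent | $\nu=1$ | $\nu=\frac12$ |
|---|---|---|---|---|
| single-valued | $\mathbb R^n$ | $\kappa_1=\frac2\nu$ | $2$ | $4$ |
| single-valued | $A$ and $b$ fixed | $\kappa_2=\max\{\frac2\nu+\frac{1-\nu}{1+\nu},\ \frac1\nu+3-2\nu\}$ | $2$ | $\frac{13}3$ |
| single-valued | $A$ fixed, uniformly in $b$ | $\kappa_3=\frac2\nu+2\,\frac{1-\nu}{1+\nu}$ | $2$ | $\frac{14}3$ |
| multivalued | $A$ fixed, uniformly in $b$ | $\kappa_4=\frac2\nu+2$ | $4$ | $6$ |

Thus for single-valued Lipschitz mappings the order is $\epsilon^{-2}$, as for the extragradient method, whereas the basic estimate gives $\epsilon^{-4}$. For every $\nu<1$, one linear constraint already raises the exponent above $2/\nu$. The two terms of $\kappa_2$ come from different ways of stalling near a facet, and they cross at $\nu=1/\sqrt2$. The lower bounds concern this algorithm only. Their mappings depend on $\epsilon$ and are not claimed to be monotone.

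The main upper bounds rest on two facts. The cutting step is an inexact descent step for a version of Fukushima's gap function [7]. Moreover, on a fixed polyhedron the path of the iterates obeys the same length bound as in the unconstrained case.

Section 2 states the assumptions and the algorithm. Section 3 proves the upper bounds, and Section 4 gives examples that attain them.

## 2. Admissible problems and algorithm

**Definition 2.1.** Let $0<\nu\le1$ and $L\ge1$. Let $F$ have nonempty compact values and let $x^0\in C$. The pair $(F,x^0)$ is *$(\nu,L)$-admissible* if the following hold.

- (A1) $F$ is generalized monotone: there is $x^*\in S$ with $\langle w,x-x^*\rangle\ge0$ for all $x\in C$ and $w\in F(x)$.
- (A2) The Hausdorff distance between $F(x)$ and $F(x')$ is at most $L\|x-x'\|^\nu$ for all $x,x'\in C$.
- (A3) $\|x^0-x^*\|\le L$, and $\|w\|\le L$ for all $w\in F(x^0)$.

Let $\mu\ge0$ and $\varphi(u)=u\log u-u+1$, with $\varphi(0)=1$. For $x,y\in C$ put
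$$D(y,x)=\tfrac12\|y-x\|^2+\mu\sum_{i:\ l_i(x)>0}l_i(x)^2\,\varphi\Big(\frac{l_i(y)}{l_i(x)}\Big).$$
This is the continuous extension to $C\times C$ of the function used in [2]. The extension is needed because the projection step can reach the boundary of $C$. Since $0\le\varphi(u)\le(u-1)^2$, we have
$$\tfrac12\|y-x\|^2\le D(y,x)\le\tfrac\Lambda2\|y-x\|^2,\qquad\Lambda:=1+2\mu\|A\|^2.\tag{2.1}$$

The parameter $\beta$ of [2] is removed by dividing $F$ and $\sigma$ by $\beta$. The method then takes the following form.

**Algorithm 2.2.** Fix $\sigma\in(0,\frac12)$, $\gamma\in(0,1)$ and $x^0\in C$. For $k=0,1,\dots$:

*Step 1.* Choose $w^k$ maximizing $\langle w,x^k\rangle$ over $F(x^k)$, and set
$$y^k=\operatorname{argmin}\{\langle w^k,y-x^k\rangle+D(y,x^k)\mid y\in C\},\qquad r^k=x^k-y^k.$$
Stop if $r^k=0$.

*Step 2.* Let $\eta_k$ be the largest $\eta\in\{1,\gamma,\gamma^2,\dots\}$ such that
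$$\max\{\langle w,r^k\rangle\mid w\in F(x^k-\eta r^k)\}\ge\sigma\|r^k\|^2.\tag{2.2}$$
Set $z^k=x^k-\eta_kr^k$, and let $\bar w^k\in F(z^k)$ attain the maximum.

*Step 3.* Set $H_k=\{x\mid\langle\bar w^k,x-z^k\rangle\le0\}$ and $x^{k+1}=\Pr_{C\cap H_k}(x^k)$.

For $\mu=0$ and single-valued $F$ this is the basic method of [15]. We study
$$N=N(\epsilon):=\min\{k\mid\|r^k\|\le\epsilon\},\qquad0<\epsilon\le1.$$

**Remark 2.3.** Upper semicontinuity, which is the hypothesis of [2], does not ensure that Step 2 terminates. Take $C=\mathbb R^2$, $F=\partial(2|x_1-1|+|x_2|)$ and $x^0=(1,1)$. Then $r^0=(2,1)$, and the left side of (2.2) is at most $-3$ for every $\eta>0$.

## 3. Complexity of the algorithm

Throughout this section $(F,x^0)$ is $(\nu,L)$-admissible. We write $a\lesssim a'$ for $a\le ca'$. Unless stated otherwise, constants depend only on $\nu,L,\sigma,\gamma,\Lambda$. Put
$$s_k=\|x^{k+1}-x^k\|,\qquad\rho_k=\|x^k-z^k\|,\qquad\ell=\sum_{k<N}s_k,$$
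$$W_k=\langle\bar w^k,x^k-x^{k+1}\rangle,\qquad E_k=\|r^k\|+\rho_k^\nu.$$
We also use the scales
$$\delta=\epsilon^{1/\nu},\qquad h=\epsilon^{2/(1+\nu)},\qquad t=\epsilon/h=\epsilon^{-(1-\nu)/(1+\nu)}.$$
They satisfy $\delta\le h\le\epsilon$, $\ h^\nu=t\epsilon$ and $h^{\nu-1}=t^2$.

The first lemma collects the elementary properties of a step.

**Lemma 3.1.** *Step 2 terminates, and the following hold.*

i) $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-s_k^2$. *Hence $\sum s_k^2\le L^2$ and $\|w^k\|,\|r^k\|,\|\bar w^k\|\lesssim1$.*

ii) *There is $\lambda_k>0$ such that $x^k-x^{k+1}-\lambda_k\bar w^k$ lies in the normal cone $N_C(x^{k+1})$.*

iii) $s_k\le\rho_k\le\|r^k\|$, $\ \rho_k\gtrsim\|r^k\|^{1/\nu}$, *and* $W_k=\eta_k\langle\bar w^k,r^k\rangle\ge\sigma\rho_k\|r^k\|$.

iv) *If $k<N$, then $\rho_k\gtrsim\delta$ and $\delta E_k\lesssim W_k$.*

*Proof.* Comparing $y^k$ with $x^k$ in Step 1 gives $\langle w^k,r^k\rangle\ge\frac12\|r^k\|^2$. By (A2), the test (2.2) therefore holds as soon as $L(\eta\|r^k\|)^\nu\le(\frac12-\sigma)\|r^k\|$. So Step 2 terminates, with
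$$\rho_k\ge\min\Big\{\|r^k\|,\ \gamma\big((\tfrac12-\sigma)\|r^k\|/L\big)^{1/\nu}\Big\}.$$

By (A1), $x^*\in C\cap H_k$, which gives the inequality in i). The bounds in i) follow from (A2), (A3) and $\|r^k\|\le2\|w^k\|$.

Statement ii) is the optimality condition of Step 3. The multiplier is positive because $x^k\in C\setminus H_k$. Thus $x^{k+1}\in\partial H_k$, which gives the formula for $W_k$. Since $z^k\in C\cap H_k$, we have $s_k\le\rho_k$, and iii) follows.

If $k<N$, then iii) gives $\rho_k\gtrsim\delta$. Hence $\delta\|r^k\|\lesssim W_k$ and $\delta\rho_k^\nu\lesssim\rho_k\delta^\nu=\rho_k\epsilon\lesssim W_k$. □

In particular $s_k\gtrsim W_k\gtrsim\epsilon\delta$ for $k<N$, so that
$$N\lesssim(\epsilon\delta)^{-2}.\tag{3.1}$$
This is the bound that results from the analysis in [2, 15]. For single-valued mappings, the next lemma bounds $N$ in terms of the length of the path.

**Lemma 3.2.** *If $F$ is single-valued, then*
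$$N\lesssim\delta^{-2}+\epsilon^{2\nu-3}\delta^{-1}+t\,\ell\,\delta^{-1}.$$

*Proof.* On a maximal $h$-separated subset of $C$, the mapping $F$ is Lipschitz with constant $Lh^{\nu-1}=Lt^2$. By Kirszbraun's theorem [10], this restriction has an extension $\tilde F$ to $\mathbb R^n$ with the same Lipschitz constant. Then $\|F-\tilde F\|\le2Lt\epsilon$ on $C$. Define
$$G(x)=\max_{y\in C}\big\{\langle\tilde F(x),x-y\rangle-\Lambda t^2\|x-y\|^2\big\},\qquad G_k=G(x^k),\qquad\psi_k=\sqrt{G_k+\epsilon^2}.$$

Let $y$ attain the maximum for $x^{k+1}$. Strong concavity gives $\Lambda t^2\|x^{k+1}-y\|^2\le G_{k+1}$. Using the same $y$ as a competitor for $x^k$, we obtain
$$G_{k+1}\le G_k-\langle\tilde F(x^k),x^k-x^{k+1}\rangle+(L+2\Lambda)\,ts_k\sqrt{G_{k+1}}+\Lambda t^2s_k^2.\tag{3.2}$$
Put $\Delta_k=W_k-L\rho_k^\nu s_k$. The inner product in (3.2) is at least $\Delta_k-2Lt\epsilon s_k$. Hence
$$\psi_{k+1}^2\le\psi_k^2-\Delta_k+c\,(ts_k\psi_{k+1}+t^2s_k^2),$$
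and solving this quadratic inequality gives
$$\psi_{k+1}\le\sqrt{(\psi_k^2-\Delta_k)_+}+c'ts_k.\tag{3.3}$$

We next compare $\psi_k$ with $W_k$ for $k<N$. We have $2Lt\epsilon\|x-y\|\le2L^2\epsilon^2+\frac12t^2\|x-y\|^2$. Together with (2.1) and the definition of $y^k$, this yields
$$G_k\le2L^2\epsilon^2+\langle F(x^k),r^k\rangle\le2L^2\epsilon^2+\frac{W_k\|r^k\|}{\rho_k}+L\rho_k^\nu\|r^k\|.\tag{3.4}$$
By Lemma 3.1 iv), each term on the right is $\lesssim(W_k/\delta)^2$. So $\delta\psi_k\lesssim W_k$. The first inequality in (3.4) also shows that $\psi_0\lesssim1$.

By Lemma 3.1 iv), we can fix a constant $\theta>0$ such that $s_k\le\theta\delta$ implies $\Delta_k\ge W_k/2$.

*Case 1: $s_k\le\theta\delta$.* Then $\Delta_k\ge2c_1\delta\psi_k$ for a constant $c_1\in(0,1)$. Since $\psi_k\ge\delta$, (3.3) gives
$$\psi_{k+1}\le\psi_k-c_1\delta+c'ts_k.$$

*Case 2: $s_k>\theta\delta$.* There are $O(\delta^{-2})$ such steps. We claim that
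$$\psi_{k+1}\le\psi_k+c'ts_k+c\,(\delta^{-1}+\epsilon^{2\nu-3})s_k^2.\tag{3.5}$$
This is clear if $\Delta_k\ge0$. If $\Delta_k<0$, then Lemma 3.1 iii) gives $s_k\gtrsim\rho_k^{1-\nu}\|r^k\|$, and
$$\sqrt{\psi_k^2-\Delta_k}-\psi_k\lesssim\min\big\{\rho_k^\nu s_k/\epsilon,\ (\rho_k^\nu s_k)^{1/2}\big\}.$$
Suppose that $\rho_k\le\epsilon$. The first entry of the minimum is then $\lesssim\rho_k^{2\nu-1}\epsilon^{-2}s_k^2$. As $\delta\lesssim\rho_k\le\epsilon$, we have $\rho_k^{2\nu-1}\epsilon^{-2}\lesssim\delta^{-1}+\epsilon^{2\nu-3}$. Suppose instead that $\rho_k>\epsilon$. Since $s_k\gtrsim\rho_k^{2-\nu}$, the second entry is $\lesssim\rho_k^{2\nu-3}s_k^2\le\epsilon^{2\nu-3}s_k^2$. This proves (3.5).

Let $N_1$ be the number of steps in Case 1. Summing over $k<N$ and using $\sum s_k^2\le L^2$ gives $\delta N_1\lesssim t\ell+\delta^{-1}+\epsilon^{2\nu-3}$. □

To bound $\ell$ we need a norm that decreases at unit rate whenever a point moves orthogonally towards one of finitely many hyperplanes. Its dual ball is a set of the kind used by Dupuis and Ishii [6] for the Skorokhod problem. The construction below is adapted from the theory of polyhedral hysteresis operators (see [11]). We write $P_Y$ for the orthogonal projection onto a subspace $Y$.

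**Lemma 3.3.** *Let $\mathcal E=-\mathcal E$ be a finite set of unit vectors. There is a norm $\Phi$ on $\mathbb R^n$ such that*
$$e\in\mathcal E,\quad\langle x,e\rangle>0,\quad g\in\partial\Phi(x)\quad\Longrightarrow\quad\langle g,e\rangle\ge1.\tag{3.6}$$
*Consequently $\Phi(P_{e^\perp}x)\le\Phi(x)-\|x-P_{e^\perp}x\|$ for all $x$ and all $e\in\mathcal E$.*

*Proof.* Let $\mathcal Y$ consist of the orthogonal complements of all subsets of $\mathcal E$, including $\mathbb R^n$. Let $\vartheta>0$ be a lower bound for the nonzero numbers $\|P_Ye\|$ with $Y\in\mathcal Y$ and $e\in\mathcal E$. Working downwards from $\alpha_n=\frac12$, choose $0=\alpha_0<\alpha_1<\dots<\alpha_n$ such that
$$\vartheta':=\min_{j<n}\big(\vartheta\sqrt{\alpha_{j+1}-\alpha_j}-\sqrt{\alpha_j}\big)>0.$$
Put
$$\mathcal B=\{g\mid\|P_Yg\|^2\le1-\alpha_{\operatorname{codim}Y}\ \ \forall Y\in\mathcal Y\},\qquad\Phi(x)=\frac1{\vartheta'}\max_{g\in\mathcal B}\langle g,x\rangle.$$

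Let $\langle x,e\rangle>0$, and let $g$ attain this maximum. By the Lagrange multiplier rule, $x$ is a nonnegative combination of the vectors $P_Yg$ for the active constraints $Y$. So $\langle P_Yg,e\rangle>0$ for some active $Y$, of codimension $j$ say. The subspace $Y'=Y\cap e^\perp\in\mathcal Y$ has codimension $j+1$, and
$$\frac{\langle P_Yg,e\rangle^2}{\|P_Ye\|^2}=\|P_Yg\|^2-\|P_{Y'}g\|^2\ge\alpha_{j+1}-\alpha_j,\qquad\|g-P_Yg\|^2\le\alpha_j.$$
Hence $\langle g,e\rangle\ge\vartheta'$, which proves (3.6).

Applying (3.6) at $x-se$ gives $\Phi(x)\ge\Phi(x-se)+s$ for $0\le s<\langle x,e\rangle$. The last assertion follows by continuity and symmetry. □

For $J\subset\{1,\dots,p\}$, let $P_J$ be the orthogonal projection onto $\{a_j\mid j\in J\}^\perp$. Let $\Phi$ be the norm of Lemma 3.3 for the normalizations of all nonzero vectors $\pm P_Ja_i$, and let $M\ge1$ be a Lipschitz constant of $\Phi$. In the next two lemmas, constants may also depend on $A$, $b$ and $\mu$.

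**Lemma 3.4.** *Let $F$ be single-valued. Suppose that $I$ contains every $i$ with $l_i(x^k)\le2\|a_i\|\|r^k\|$, and that $\bar x\in\mathbb R^n$ satisfies $l_i(\bar x)=0$ for all $i\in I$. Then, with a constant $c_2$,*
$$\Phi(x^{k+1}-\bar x)\le\Phi(x^k-\bar x)-s_k+c_2\lambda_kE_k.$$

*Proof.* The optimality condition of Step 1 reads $F(x^k)=r^k-\sum\pi_i'a_i$. If $\mu l_i(x^k)>0$, then $l_i(y^k)>0$ and
$$\pi_i'=\mu l_i(x^k)\log\frac{l_i(x^k)}{l_i(y^k)}.$$
Otherwise $\pi_i'\ge0$ and $\pi_i'l_i(y^k)=0$. From $1-1/u\le\log u\le u-1$ we see that $\pi'_i\ge-\mu\|a_i\|\|r^k\|$ for all $i$, and that $\pi_i'\le2\mu\|a_i\|\|r^k\|$ for $i\notin I$. With (A2), this gives
$$\bar w^k=-\sum_{i\in I}\pi_ia_i+e^k,\qquad\pi_i\ge0,\qquad\|e^k\|\lesssim E_k.$$

Let $J=\{i\mid l_i(x^{k+1})=0\}$. Then $J\subset I$, because $s_k\le\|r^k\|$. Put $X=x^k-\bar x$ and $X^+=x^{k+1}-\bar x$, so that $P_JX^+=X^+$. Applying $P_J$ in Lemma 3.1 ii), we get
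$$X^+-P_JX=\lambda_k\sum_{i\in I\setminus J}\pi_iP_Ja_i-\lambda_kP_Je^k.$$
For $i\in I\setminus J$ we have $\langle X^+,P_Ja_i\rangle=-l_i(x^{k+1})<0$. So (3.6), with $g\in\partial\Phi(X^+)$, yields
$$\Phi(X^+)-\Phi(P_JX)\le\langle g,X^+-P_JX\rangle\le-\|X^+-P_JX\|+(M+1)\lambda_k\|e^k\|.$$

By the Gram–Schmidt process, $P_J$ is a product of projections $P_{e^\perp}$ with $e\in\mathcal E$. Lemma 3.3 therefore gives $\Phi(P_JX)\le\Phi(X)-\|X-P_JX\|$. Add the two inequalities and use the triangle inequality. □

**Lemma 3.5.** *If $F$ is single-valued, then $\ell\lesssim\delta^{-1}$.*

*Proof.* By (3.1) we may assume that $\epsilon$ is small. Let $\theta\in(0,1)$ be a new parameter. It is fixed at the end of the proof, and no constant before that point depends on it.

Call a step $k<N$ *short* if $s_k\le\theta\delta$, and *long* otherwise. Call a short step *regular* if $c_2\lambda_kE_k\le s_k/2$, and *irregular* otherwise. Let $\ell_{\rm long}$ and $\ell_{\rm irr}$ be the total lengths of the long and the irregular steps. By Lemma 3.1 i),
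$$\ell_{\rm long}\le L^2/(\theta\delta).\tag{3.7}$$

*The irregular steps.* Divide the short steps into blocks of consecutive steps. A block is closed when its length reaches $\delta$, when the next step is long, or when the index $N$ is reached. There are at most $\ell/\delta+\ell_{\rm long}/(\theta\delta)+1$ blocks.

Fix a block, and let $w$ be the value of $F$ at its first point. For each step of the block, $\|\bar w^k-w\|\le L\rho_k^\nu+L\epsilon\le LE_k$. The number $\tau_k=\operatorname{dist}(-w,N_C(x^k))$ depends only on the active set at $x^k$, so it takes at most $m=2^p$ values. The definition of the normal cone and Lemma 3.1 ii) give
$$\frac{s_k^2}{\lambda_k}\le W_k\le(\tau_k+LE_k)s_k,\qquad\tau_{k+1}\le\frac{s_k}{\lambda_k}+LE_k.$$
Since $\delta E_k\lesssim W_k$ and $s_k\le\theta\delta$, we obtain $0<E_k\lesssim\theta\tau_k$ when $\theta$ is small.

It follows that, for small $\theta$, every step of the block satisfies $\tau_{k+1}\le\tau_k+2LE_k\le2\tau_k$. An irregular step has $s_k/\lambda_k<2c_2E_k$, and hence $\tau_{k+1}<2^{-m}\tau_k$ for small $\theta$. After such a step the value $\tau_k$ cannot recur in the block, because climbing back by factors of at most $2$ would require more than $m$ distinct values. So a block has at most $m$ irregular steps, and
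$$\ell_{\rm irr}\le m(\theta\ell+\ell_{\rm long}+1).\tag{3.8}$$

*The regular steps.* Put $\bar l_i=l_i/\|a_i\|$. There are $d_0>0$ and $c_3\ge1$ with the following property. If $d\le d_0$ and $|\bar l_i(x)|\le d$ for all $i$ in a set $I$, then these functions have a common zero within distance $c_3d$ of $x$. Indeed, there are finitely many linear systems to consider, and the residual of an inconsistent one is bounded away from zero. Put $\omega=1/(8Mc_3)$.

A short step has $\|r^k\|^{1+1/\nu}\lesssim W_k\lesssim\delta$. As $\epsilon$ is small, we may assume that $4\|r^k\|\le\omega^pd_0$ for all short steps.

We now divide all the steps into stretches. Suppose that a stretch begins at $x^{k_0}$. For one of the $p+1$ numbers $d=d_0,\omega d_0,\dots,\omega^pd_0$, the interval $(\omega d,d]$ contains no $\bar l_i(x^{k_0})$. Let $I=\{i\mid\bar l_i(x^{k_0})\le\omega d\}$, and let $\bar x$ be a common zero of these functions with $\|x^{k_0}-\bar x\|\le c_3\omega d$. Then $\Phi(x^{k_0}-\bar x)\le d/8$. End the stretch as soon as its length $\ell'$ is at least $d/2$.

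For each step $k$ of the stretch and each $i\notin I$, we have $\bar l_i(x^k)>d/2$. So Lemma 3.4 applies to the regular steps, and each of them lowers $\Phi(\cdot-\bar x)$ by at least $s_k/2$. Any other step raises it by at most $Ms_k$. If these other steps have total length $\ell''$, then
$$\tfrac12(\ell'-\ell'')\le d/8+M\ell''\le\ell'/4+M\ell''.$$
Thus $\ell'\le(4M+2)\ell''$. A final unfinished stretch has length less than $d_0$, so
$$\ell\le(4M+2)(\ell_{\rm long}+\ell_{\rm irr})+d_0.$$
Insert (3.8), fix $\theta$ so small that also $(4M+2)m\theta\le\frac12$, and use (3.7). □

**Theorem 3.6 (Complexity theorem).** *Let $(F,x^0)$ be $(\nu,L)$-admissible, let $0<\epsilon\le1$, and let $\kappa_1,\dots,\kappa_4$ be as in Section 1. There are a constant $c$ depending only on $\nu,L,\sigma,\gamma,\Lambda$, and a constant $c_C$ depending also on $A,b,\mu$, such that Algorithm 2.2 satisfies:*

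i) $N(\epsilon)\le c\,\epsilon^{-\kappa_1}$ *if $F$ is single-valued and $C=\mathbb R^n$;*

ii) $N(\epsilon)\le c_C\,\epsilon^{-\kappa_2}$ *if $F$ is single-valued;*

iii) $N(\epsilon)\le c\,\epsilon^{-\kappa_3}$ *if $F$ is single-valued;*

iv) $N(\epsilon)\le c\,\epsilon^{-\kappa_4}$ *in general.*

*Proof.* Part iv) is (3.1). In i) we have $F(x^k)=r^k$, so $\|\bar w^k\|\lesssim E_k$ and $s_k\ge W_k/\|\bar w^k\|\gtrsim\delta$. Hence $N\lesssim\delta^{-2}$.

Lemmas 3.2 and 3.5 bound $N$ by a multiple of $t\delta^{-2}+\epsilon^{2\nu-3}\delta^{-1}$, which gives ii).

For iii), insert $\ell\le L\sqrt N$ in Lemma 3.2. This gives $N\lesssim t^2\delta^{-2}+\epsilon^{2\nu-3}\delta^{-1}$. The first term dominates, because
$$\kappa_3-\Big(\frac1\nu+3-2\nu\Big)=\frac{(1-\nu)^2(1+2\nu)}{\nu(1+\nu)}\ge0.\qquad\square$$

The first term of $\kappa_2$ minus the second equals $(1-\nu)(1-2\nu^2)/(\nu(1+\nu))$. This accounts for the change of regime at $\nu=1/\sqrt2$.

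The gap function also gives linear convergence under the usual error bound. For comparison, the rate obtained in [8] for a related method is $O(k^{-1/2})$. Put $T(x)=x-\Pr_C(x-F(x))$.

**Corollary 3.7.** *Let $F$ be single-valued and Lipschitz, let $S\ne\emptyset$, and let (A1) hold for every $x^*\in S$. Suppose that, for some $\tau>0$, $\operatorname{dist}(x,S)\le\tau\|T(x)\|$ whenever $x\in C$ and $\|T(x)\|$ is small enough. Then Algorithm 2.2 stops at a solution or converges R-linearly to one.*

*Proof.* Define $G$ with $t=1$ and $\tilde F=F$. Then (3.4) holds for every $k$ without the term $2L^2\epsilon^2$. Since $\rho_k\gtrsim\|r^k\|$, this gives $W_k\gtrsim G_k+\|r^k\|^2$. The inner product in (3.2) is at least $W_k-L\|r^k\|s_k$. So (3.2) and Young's inequality give constants $c_4\in(0,1)$ and $c_5>0$ with
$$G_{k+1}\le(1-c_4)G_k+c_5s_k^2.$$

Let $d_k=\operatorname{dist}(x^k,S)$. By Lemma 3.1 i), $d_{k+1}^2\le d_k^2-s_k^2$. Hence $\Psi_k=G_k+c_5d_k^2$ satisfies $\Psi_{k+1}\le\Psi_k-c_4G_k$, and $G_k\to0$. The competitor $y=x-T(x)/(2\Lambda)$ shows that $G(x)\ge\|T(x)\|^2/(4\Lambda)$. Thus $d_k^2\le4\Lambda\tau^2G_k$ for large $k$. Therefore $\Psi_k$ decays geometrically, and so does $s_k\le d_k$. □

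The error bound in this corollary always holds for affine $F$ (see [12]).

## 4. Sharpness of the exponents

Fix $\nu,\sigma,\gamma,\mu$. The symbols $O$, $o$ and $\lesssim$ now refer to $\epsilon\to0$ and are uniform in $k$. If $\nu<1$, then $\delta=o(h)$ and $h=o(\epsilon)$.

All the examples come from one construction. Write $x=(q,\xi,\zeta)\in\mathbb R^2\times\mathbb R\times\mathbb R^2$, with $q=(u,v)$. Let $C=C'\times\mathbb R^3$, where $0\in C'$. A rotation in $\zeta$ keeps the residual above $\epsilon$, and the variable $\xi$ controls the linesearch. The examples differ in the motion of $q$.

Let $R$ be the rotation of the plane through a right angle, and put $\hat a=a/\max\{1,\|a\|\}$ for any vector $a$. Define $K>0$ by
$$K^2-\sigma(K^2+1)=10,\qquad\text{so that}\quad10<K^2<21.$$
Let $\eta$ be the power of $\gamma$ in $(\gamma\delta/\epsilon,\delta/\epsilon]$. The *nodes* are $0$ and the numbers $\gamma^j\epsilon$ with $\eta\le\gamma^j\le1$. Their mutual distances are $\gtrsim\delta$. A *profile* is a continuous function of $\xi$ that is affine between consecutive nodes and constant on each side of $[0,\epsilon]$. Let $f$ be the profile with
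$$f(0)=-\epsilon,\qquad f(\eta\epsilon)=0,\qquad f=40\epsilon\ \text{ at the other nodes}.$$

Fix a Lipschitz function $\chi:\mathbb R^5\to[0,1]$ that has compact support in $\{\zeta\neq0\}$ and equals $1$ on $\{\|q\|\le1,\ |\xi|\le1,\ 1\le\|\zeta\|\le3\}$. Given a planar field $\Gamma=\Gamma(q,\xi)$, define
$$F(x)=\chi(x)\Big(\Gamma,\ f,\ -\frac{\langle\Gamma,q\rangle+f\xi}{\|\zeta\|^2}\,\zeta\Big)+(1-\chi(x))\,\hat x+(0,0,K\epsilon R\hat\zeta).\tag{4.1}$$

*Admissibility.* We have $F(0)=0$ and $\langle F(x),x\rangle=(1-\chi(x))\langle\hat x,x\rangle\ge0$. So (A1) holds with $x^*=0$. This is the only solution: the $\zeta$-component of $F$ is nonzero when $\zeta\ne0$, and $\langle F(x),x\rangle>0$ when $\zeta=0$ and $x\ne0$.

A function of size $O(d^\nu)$ with Lipschitz constant $O(d^{\nu-1})$ has $\nu$-Hölder constant $O(1)$. This applies to $f$ with $d=\delta$. On the support of $\chi$, it applies to each term of the fields $\Gamma$ below, with $d\in\{\delta,h,\epsilon,1\}$. We always start from $\xi^0=0$, $\|\zeta^0\|=2$ and $\|q^0\|\le\frac14$. Hence $L$ can be chosen independently of $\epsilon$.

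*One iteration.* Suppose that
$$\xi^k=0,\qquad\tfrac32\le\|\zeta^k\|\le\tfrac52,\tag{4.2}$$
$$\|q^k\|\le\tfrac12,\qquad r_q^k=o(\epsilon),\qquad\langle\Gamma,q\rangle=o(\epsilon)\ \text{ on }[x^k,y^k].\tag{4.3}$$
The constraints involve only $q$. Therefore $r_\xi^k=-\epsilon$ and $r_\zeta^k=K\epsilon R\hat\zeta^k+o(\epsilon)$. In particular $\|r^k\|^2=(K^2+1+o(1))\epsilon^2>\epsilon^2$. The trial point $x^k-\gamma^jr^k$ has $\xi=\gamma^j\epsilon$, and there the test (2.2) reads
$$\langle\Gamma,r_q^k\rangle-\epsilon f(\gamma^j\epsilon)+(10+o(1))\epsilon^2\ge0.\tag{4.4}$$
Consequently
$$|\langle\Gamma,r^k_q\rangle|\le9\epsilon^2\ \text{ on }[x^k,y^k]\quad\Longrightarrow\quad\eta_k=\eta,\quad s_k\le\rho_k\lesssim\delta,\quad W_k\lesssim\epsilon\delta.\tag{4.5}$$

In every example $f$ vanishes at the accepted node. Lemma 3.1 ii) then gives
$$\xi^{k+1}=0,\qquad q^{k+1}=\Pr\nolimits_{C'}\big(q^k-\lambda_k\Gamma(z^k)\big).$$
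If $x^{k+1}$ is interior, it also gives $s_k=W_k/\|\bar w^k\|$.

*The whole run.* In every example $C$ is a cone or $x^{k+1}$ is interior, so $N_C(x^{k+1})$ is orthogonal to $x^{k+1}$. Moreover $\langle\bar w^k,x^{k+1}\rangle=\langle\bar w^k,z^k\rangle=0$. By Lemma 3.1 ii),
$$\|x^{k+1}\|^2=\|x^k\|^2-s_k^2.$$
Let $N'$ be the first index with $\sum_{k<N'}s_k^2>\frac18$. As long as (4.3) persists, this identity gives $3\le\|\zeta^k\|^2\le5$ for $k<N'$, so (4.2) persists as well. Then $N'\le N(\epsilon)<\infty$. In each example it remains to follow $q^k$, checking (4.3) by induction, and to bound $N'$ from below.

**Example 4.1.** Let $C'=\mathbb R^2$ or $C'=\{u\ge0\}$. Take $\Gamma=0$ and $q^0=(\frac14,0)$. Then $r_q^k=0$ and $q^k=q^0$. By (4.5), $s_k\lesssim\delta$, so $N'\gtrsim\delta^{-2}=\epsilon^{-\kappa_1}$.

**Example 4.2 (repeated landings on a facet).** Let $\nu<1$, $C'=\{u\ge0\}$ and $q^0=(\delta,0)$. Write $(U,V)=q/h$. We use three ingredients:

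- a fixed bounded Lipschitz field $X$ that equals $(V,1-U)$ on $[0,3]\times[-3,3]$;
- the function $B(U,V)=(1-U)_+\min\{1,(-4V-1)_+\}$, which vanishes for $V\ge-\frac14$ and equals $(1-U)_+$ for $V\le-\frac12$;
- the profile $f_1$ that equals $0$ at $0$ and $1$ at the other nodes.

Put
$$\Gamma=h^\nu B(U,V)\,(1,0)-\epsilon f_1(\xi)X(U,V).$$
At an iterate with $q^k=O(h)$ we have $r_v^k=0$. Also $r_u^k=0$ if $B(U_k,V_k)=0$, and $0\le r_u^k\le u^k<h$ otherwise. Since $h^{1+\nu}=\epsilon^2$, both (4.3) and (4.5) apply.

Put $\tau_k=\lambda_k\epsilon/h$. The $\zeta$-component of the step has length $(K+o(1))h\tau_k$. Hence $\tau_k$ and the displacement of $(U,V)$ are both $O(\delta/h)=o(1)$. In the above rectangle the iteration is
$$U_{k+1}=\big[U_k+\tau_k\big(V_k-tB(\tilde U_k,V_k)\big)\big]_+,\qquad V_{k+1}=V_k+\tau_k(1-\tilde U_k),$$
where $(1-\eta)U_k\le\tilde U_k\le U_k$, and $\tilde U_k=U_k$ if $B(U_k,V_k)=0$. From any point within $O(\delta/h)$ of the origin, $(U,V)$ makes a lap with three phases.

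1. While $B(U_k,V_k)=0$, the iteration is the projected Euler scheme for the rotation about $(1,0)$. The exact orbit $(1-\cos\tau,\sin\tau)$ lies in the halfplane, and the projection is nonexpansive. So the usual error estimate shows that the iterates follow this orbit within $o(1)$ for $\tau=\sum\tau_k\le2\pi$. The orbit first meets the closure of $\{B>0\}$ at $\tau=3\pi/2$, and then enters that set. The phase therefore ends at $(1,-1)+o(1)$, with $U<1$.

2. Next $U$ decreases to $0$. As long as $V_k\le-\frac12$, a step with $U_{k+1}>0$ satisfies
$$U_k-U_{k+1}\ge\tfrac12\tau_k+t(V_{k+1}-V_k),\qquad V_{k+1}\ge V_k.$$
Since $t\to\infty$, we have $V=-1+o(1)$ throughout the phase, and $\sum\tau_k=O(1)$. While $\frac14\le U_k\le\frac12$, the next iterate is interior and $\|\bar w^k\|\ge h^\nu/2$. Then $s_k\lesssim\epsilon\delta/h^\nu=h\delta/\epsilon$. So this phase takes $\gtrsim\epsilon/\delta$ steps.

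3. Finally $U$ stays at $0$, and $V$ increases by $\tau_k$ per step until it becomes positive. The point is then within $O(\delta/h)$ of the origin again.

In each phase, both $\sum\tau_k$ and the length travelled by $(U,V)$ are $O(1)$. A lap, complete or not, therefore has $\sum s_k\lesssim h$ and $\sum s_k^2\lesssim h\delta$. So $\gtrsim1/(h\delta)$ laps are completed before the index $N'$, and
$$N'\gtrsim\frac{\epsilon}{h\delta^2}=\epsilon^{-\frac2\nu-\frac{1-\nu}{1+\nu}}.$$

**Example 4.3 (repeated jumps away from a facet).** Let $\nu<1$ and $C'=\{u\ge0\}$. Change the value of $f$ at the node $\epsilon$ to $0$. Let $f_2$ be the profile that equals $-1$ at $\epsilon$ and $1$ at the other nodes, and put $\Gamma=(\epsilon^\nu f_2(\xi),0)$. Write $U=u/\epsilon^{2-\nu}$, and start from $U_0=K^2$ and $v^0=0$.

Suppose that $9\le U_k\le22$. As $u^k=o(\epsilon^\nu)$, Step 1 gives $y_u^k=0$ if $\mu=0$. If $\mu>0$, it gives
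$$\log\frac{y_u^k}{u^k}=-\frac{\epsilon^\nu-r_u^k}{\mu u^k}\to-\infty.$$
In both cases $r_u^k=(1+o(1))u^k$. So (4.3) holds, and $\langle\Gamma,r_q^k\rangle=(U_k+o(1))f_2(\xi)\epsilon^2$.

By (4.4), the stepsize $1$ is accepted if and only if $U_k\le10+o(1)$. If it is rejected, so are the intermediate stepsizes, and $\eta_k=\eta$. In both cases $\|\bar w^k\|=(1+o(1))\epsilon^\nu$, and projection onto $H_k$ has the following effect.

- If $\eta_k=1$, then $W_k=(K^2-U_k+o(1))\epsilon^2$. So $U_{k+1}=K^2+o(1)$ and $s_k\lesssim\epsilon^{2-\nu}$.
- If $\eta_k=\eta$, then $W_k\lesssim\eta\epsilon^2$. So $0<U_k-U_{k+1}\lesssim\eta$ and $s_k\lesssim\eta\epsilon^{2-\nu}$.

The projected point lies in $C$, so it is $x^{k+1}$, and $U_{k+1}\in[9,22]$. Since $K^2>10$, each step of the first kind is immediately preceded by $\gtrsim1/\eta$ steps of the second kind. Hence $\frac18<\sum_{k<N'}s_k^2\lesssim N'\eta\,\epsilon^{4-2\nu}$, that is,
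$$N'\gtrsim\epsilon^{-\frac1\nu-3+2\nu}.$$

**Example 4.4 (a thin polyhedron).** Let $\nu<1$ and $C'=[-2h,2h]^2$, so that only $b$ depends on $\epsilon$. With $Q=q/h$, put
$$\Gamma=\tfrac16h^\nu X(Q),\qquad X(Q)=RQ+(\|Q\|-1)Q,$$
and start from $\|Q_0\|=1$. On $C'$ we have $\|X\|\le9$ and $\|r_q^k\|\le6h$. So (4.3) and (4.5) apply, and $s_k\le\rho_k=o(h)$.

Suppose that $\frac12\le\|Q_k\|\le\frac32$. Then $x^{k+1}$ is interior, and $Q_{k+1}=Q_k-\tau_kX(Q_k+o(1))$ with $0<\tau_k=o(1)$. Hence
$$\|Q_{k+1}\|^2-\|Q_k\|^2=-2\tau_k\big((\|Q_k\|-1)\|Q_k\|^2+o(1)\big).$$
The radius thus increases when it is below $\frac34$ and decreases when it is above $\frac54$. So it stays in $[\frac12,\frac32]$. It follows that $\|\bar w^k\|\gtrsim h^\nu$ and $s_k\lesssim\epsilon\delta/h^\nu=\delta/t$. Therefore $N'\gtrsim t^2\delta^{-2}=\epsilon^{-\kappa_3}$.

**Example 4.5 (a multivalued mapping).** Let $C=\mathbb R^5$ and $\|q^0\|=\frac14$. Let $F_1$ be the mapping (4.1) with $\Gamma=0$, plus the term $\epsilon^2\hat x$. Let $F_2$ be (4.1) with $\Gamma=Rq$ and with $K+1/K$ in place of $K$. Define $F(x)$ to be the segment $[F_1(x),F_2(x)]$. As before, the problem is admissible and $S=\{0\}$.

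We have $\langle F_1(x),x\rangle>\langle F_2(x),x\rangle$ for $x\ne0$. So Step 1 gives $r^k=w^k=F_1(x^k)$. The formulas for $r_\xi^k$ and $r_\zeta^k$ are unchanged, and $r_q^k=O(\epsilon^2)$ is parallel to $q^k$. At every trial point, $\langle F_2-F_1,r^k\rangle=(1+o(1))\epsilon^2$. Hence (4.4) holds with $11$ in place of $10$ and with its first term equal to zero. Thus $\eta_k=\eta$, $\ \bar w^k=F_2(z^k)$ and $W_k\lesssim\epsilon\delta$.

The increment $q^{k+1}-q^k$ is orthogonal to $q^k$. Therefore $\frac1{16}\le\|q^k\|^2\le\frac1{16}+\frac18$ for $k<N'$. So (4.3) persists, $\|\bar w^k\|\gtrsim1$ and $s_k\lesssim\epsilon\delta$. We conclude that $N'\gtrsim(\epsilon\delta)^{-2}=\epsilon^{-\kappa_4}$.

**Theorem 4.6 (Sharpness theorem).** *Let $\nu\in(0,1]$, $\sigma\in(0,\frac12)$, $\gamma\in(0,1)$ and $\mu\ge0$. There are $L\ge1$ and $c>0$ with the following property. For every sufficiently small $\epsilon$ and every $j\in\{1,2,3,4\}$, there is a $(\nu,L)$-admissible problem in $\mathbb R^5$, with a unique solution and an interior starting point, on which Algorithm 2.2 has*
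$$N(\epsilon)\ge c\,\epsilon^{-\kappa_j}.$$
*The mapping is single-valued for $j\le3$, and has compact convex values for $j=4$. The feasible set is $\mathbb R^5$ for $j=1,4$, and a fixed halfspace for $j=2$. For $j=3$ it is a polyhedron whose matrix $A$ does not depend on $\epsilon$.*

*Proof.* Examples 4.1 and 4.5 give the cases $j=1$ and $j=4$. If $\nu=1$, then $\kappa_1=\kappa_2=\kappa_3$, and Example 4.1 also gives $j=2,3$. If $\nu<1$, then Example 4.4 gives $j=3$. For $j=2$, use Example 4.2 when $\nu\le1/\sqrt2$ and Example 4.3 when $1/\sqrt2<\nu<1$. □

## References

[1] I. Anagnostides, G. Farina, T. Sandholm and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[2] P. N. Anh and J. K. Kim, *An interior proximal cutting hyperplane method for multivalued variational inequalities*, J. Nonlinear Convex Anal. **11** (2010), 491–502.

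[3] A. Auslender, M. Teboulle and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res. **24** (1999), 645–668.

[4] X. Chen, C. T. Kelley and L. Wang, *A projection Anderson acceleration algorithm for non-quasi-monotone variational inequalities with Hölder continuous terms*, arXiv:2610.18370.

[5] C. D. Dang and G. Lan, *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Comput. Optim. Appl. **60** (2015), 277–310.

[6] P. Dupuis and H. Ishii, *On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications*, Stochastics Stochastics Rep. **35** (1991), 31–62.

[7] M. Fukushima, *Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems*, Math. Programming **53** (1992), 99–110.

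[8] Y. He, *A new double projection algorithm for variational inequalities*, J. Comput. Appl. Math. **185** (2006), 166–173.

[9] A. N. Iusem and B. F. Svaiter, *A variant of Korpelevich's method for variational inequalities with a new search strategy*, Optimization **42** (1997), 309–321.

[10] M. D. Kirszbraun, *Über die zusammenziehende und Lipschitzsche Transformationen*, Fund. Math. **22** (1934), 77–108.

[11] P. Krejčí, *Evolution variational inequalities and multidimensional hysteresis operators*, in Nonlinear Differential Equations, Res. Notes Math., vol. 404, Chapman & Hall/CRC, 1999, pp. 47–110.

[12] S. M. Robinson, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud. **14** (1981), 206–214.

[13] A. Soleymani, G. Farina and P. Jaillet, *Resolvent ellipsoid for Minty set inclusions*, arXiv:2611.11691.

[14] M. V. Solodov, *Convergence rate analysis of iterative algorithms for solving variational inequality problems*, Math. Programming **96** (2003), 513–528.

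[15] M. V. Solodov and B. F. Svaiter, *A new projection method for variational inequality problems*, SIAM J. Control Optim. **37** (1999), 765–776.
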